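\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\oF}{\overline F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Calibrated Multi-Normex Distributions\\ for Sums of Random Vectors with Finite Variance.\\ Faster Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

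\begin{abstract}
\noindent The $d$-Normex distribution of Kratz and Prokopenko approximates a sum of $n$ iid vectors in $\R^d$ by the summand of largest norm plus a conditionally Gaussian vector. For a tail index $\alpha\in(2,3]$, their bound over convex sets is $n^{-3(\alpha-2)/(2\alpha)}$, up to a slowly varying factor. We obtain a faster rate with a distribution of the same form, by changing the Gaussian parameters on finitely many shells. If a fixed number $k$ of extremes is kept, the error is $O(\ell_n^{k+1}+n^{-1/2})$, where $\ell_n$ is the truncated-moment Berry-Esseen bound for the CLT. This needs only a finite nondegenerate covariance matrix and a continuously distributed norm. With the maximum alone, the exponent $3(\alpha-2)/(2\alpha)$ becomes $\min(\alpha-2,1/2)$. If some convolution power of the parent law has an absolutely continuous component, the error is $O(\ell_n^{k+1})$ in total variation. For $d>k$ and $\alpha\in(2,3]$, an example shows that this is optimal, up to a logarithmic factor, among Gaussian remainders whose parameters have the size given by the CLT. We also find the asymptotic error of the original distribution under multivariate regular variation with $\alpha\in(2,3)$, and we improve the MRV-Normex rate in the same range.\\[1ex]
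\noindent\emph{2020 AMS classification}: 60F05; 60G70; 60E05; 62G30; 41A25
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\paragraph{\sc Motivation.}
When iid summands have a finite variance but no third moment, the Central Limit Theorem (CLT) converges slowly. For a tail index $\alpha\in(2,3)$, the Berry-Esseen bound is only of order $n^{-(\alpha-2)/2}$. A few large summands are responsible for this; see \citet{Hall82} for the leading term of the error, and \citet{Hall84} for the effect of removing extremes. It is then natural to keep the largest summands and to apply the CLT to the others only. This decomposition appears in \citet{CHM} and \citet{ZKS}, and was developed into the \emph{Normex} method by \citet{Kratz}.

\citet{KP} extended the method to $\R^d$. Their $d$-Normex distribution $G_n$ is the law of the summand of largest norm plus a Gaussian vector, whose mean and covariance are the conditional ones of the trimmed sum. Let $S_n$ be the sum and $\cC$ the class of convex Borel sets. For nondegenerate summands whose norm is absolutely continuous and regularly varying with index $\alpha\in(2,3]$, their main result (Theorem 3.1; we follow the numbering of the 2021 arXiv version) is
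\begin{equation}\label{eq:KP}
\sup_{B\in\cC}|\PP(S_n\in B)-G_n(B)|\le L(n)\,n^{-\frac12+\frac{3-\alpha}{\alpha}}=L(n)\,n^{-\frac{3(\alpha-2)}{2\alpha}},
\end{equation}
with $L$ slowly varying. In dimension one, \citet{Mueller} had studied an approximation with $k$ extremes. For every fixed $k$, his bound contains the same power of $n$, and better powers require $k\to\infty$. We ask whether this power is intrinsic to approximations made of finitely many extremes and one Gaussian vector.

\paragraph{\sc Goal of the study.}
We show that it is not: the conditional mean and covariance are not the best Gaussian parameters. Let $X$ be the parent vector, with finite nondegenerate covariance matrix and continuously distributed norm. Let $k\ge1$ be fixed, and set
\begin{equation}\label{eq:ell}
\ell_n:=\E\big[\|X\|^2\min(1,\|X\|/\sqrt n)\big].
\end{equation}
This is the usual bound for the error of the CLT. Our results are the following.
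\begin{itemize}
\item For multivariate regularly varying $X$ with $\alpha\in(2,3)$, we compute the asymptotic error of $d$-Normex with $k$ extremes (Theorem~\ref{th:exact}). Unless all third moments of the spectral vector vanish, the exponent in \eqref{eq:KP} is exact, whatever $k$.
\item We modify the Gaussian parameters by a step function of the norm of the $k$-th extreme. The resulting \emph{calibrated} distribution has error $O(\ell_n^{k+1}+n^{-1/2})$ over convex sets. If some convolution power of the law of $X$ has an absolutely continuous component, the error is $O(\ell_n^{k+1})$ over all Borel sets. This is our main result, Theorem~\ref{th:main}. Under the assumptions of \eqref{eq:KP}, and with the maximum only, it gives the rate
\[
L(n)\,n^{-(\alpha-2)}+Cn^{-1/2}.
\]
\item For independent Pareto-Lomax components, $d>k$ and $\alpha\in(2,3]$, no Gaussian parameters of the size given by the CLT improve on $\ell_n^{k+1}$ by more than a logarithmic factor (Proposition~\ref{prop:lower}).
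\item We give a version that uses only the mean, the covariance and the tail parameters of $X$ (Theorem~\ref{th:mrv}). For $\alpha\in(2,3)$, under the second order conditions of \citet{KP}, it has a better exponent than their MRV-Normex bound. With enough extremes, it also improves on the bound of \citet{Mueller} under his assumptions.
\end{itemize}

Several ingredients come from earlier work. Matching higher moments is a known way to improve the Gaussian approximation of the small jumps of a L\'evy process \citep{AR}; see \citet{KOT} and \citet{Chi}, who add compound Poisson terms. \citet{Zhilova} matches moments with the sum of a Gaussian and a non-Gaussian vector. Gauss quadrature is a standard tool for building finite Gaussian mixtures (see e.g.\ \citealp{MWY}). Corrections to the CLT can also be written as signed expansions, as in \citet{Bergstrom}, \citet{LBBB} and \citet{Burov}. Our approximation is a probability law, and it contains no additional random term. Given the extremes, the remainder is still Gaussian. The gain comes from cancellation between different values of the extremes.

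\paragraph{\sc Structure of the paper.}
Section~\ref{sec:frame} sets the framework. Section~\ref{sec:exact} treats the original $d$-Normex distribution, Section~\ref{sec:cal} its calibrated version, and Section~\ref{sec:mrv} the calibrated MRV-Normex. In each case the definition comes first, followed by the rate and a discussion. Section~\ref{sec:concl} lists the limits of the results. Classical facts are collected in Appendix~\ref{A:facts}, and the proofs are in Appendix~\ref{A:proofs}.

\section{Framework}\label{sec:frame}

\subsection{Context and notations}

\paragraph{\sc General notations -}
Let $X,X_1,\dots,X_n$ be iid in $\R^d$, with law $\nu$, mean $\mu$ and covariance matrix $\Sigma$. Let $P_n$ be the law of $S_n=X_1+\dots+X_n$. The sample is ordered by an arbitrary norm, $\|X_{(1)}\|\le\dots\le\|X_{(n)}\|$, and we set
\[
R_j:=\|X_{(n-j+1)}\|,\qquad M_j:=X_{(n)}+\dots+X_{(n-j+1)},\qquad R_0:=\infty,\quad M_0:=0.
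\]
Let $F$ be the cdf of $\|X\|$ and $\oF=1-F$. The law of $X$ given $\|X\|\le y$ is $\nu_y$, with mean $\mu(y)$ and covariance matrix $\Sigma(y)$. We put $m_3(y):=\E[\|X\|^3;\|X\|\le y]$.

The Euclidean norm and its operator norm are written $|\cdot|$. The Gaussian law with mean $m$ and covariance $V$ is $\Phi_{m,V}$, and $\phi$ is the density of $\Phi_{0,I}$. The letters $\beta,\gamma$ denote multi-indices. The letter $L$ denotes a slowly varying function, not always the same. For a finite signed measure $\Delta$, we write
\[
\|\Delta\|_{\cC}:=\sup_{B\in\cC}|\Delta(B)|,\qquad \|\Delta\|_{\cB}:=\sup_{B\text{ Borel}}|\Delta(B)|.
\]
The number $k\ge1$ of extremes is fixed throughout. Positive constants $c,C$ may depend on $\nu$, on the norm and on $k$, but not on $n$.

\paragraph{\sc Assumptions -}
We use two conditions.
\begin{itemize}
\item[$(A1)$] $\E\|X\|^2<\infty$, the matrix $\Sigma$ is positive definite, and $F$ is continuous.
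\item[$(A2)$] Some convolution power of $\nu$ has a nonzero absolutely continuous component.
\end{itemize}
Conditions $(C1)$ and $(C2)$ of \citet{KP}, with $\alpha>2$, imply $(A1)$. Condition $(A2)$ is that of \citet{Prokhorov} for the CLT in total variation. We use it only for bounds over all Borel sets.

\paragraph{\sc Berry-Esseen inequality -}
If $\Sigma$ is finite and positive definite, then (see \citealp{BR}, Section 18)
\begin{equation}\label{eq:BE}
\|P_n-\Phi_{n\mu,n\Sigma}\|_{\cC}\le C\ell_n .
\end{equation}
We always have $\ell_n\to0$ and $\ell_n\ge cn^{-1/2}$. If $\E\|X\|^{a}<\infty$ with $a\in[2,3]$, then $\ell_n=O(n^{-(a-2)/2})$. If $\oF\in\RV_{-\alpha}$ with $\alpha>2$, then $\ell_n$ is regularly varying with index $-\min(\alpha-2,1)/2$, and
\[
\ell_n\sim\frac{\alpha}{(\alpha-2)(3-\alpha)}\,n\oF(\sqrt n)\qquad\text{when }\alpha\in(2,3).
\]

\subsection{A preliminary result on order statistics}

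The next lemma is standard; for $j=1$, see Lemmas 2.1 and 2.2 in \citet{KP}.

\begin{lem}\label{lem:order}
Let $F$ be continuous and $1\le j<n$. Given the $j$ largest vectors, $(X_{(1)},\dots,X_{(n-j)})$ is an ordered iid sample from $\nu_{R_j}$.
\end{lem}

Indeed, ties have probability zero. By exchangeability we may restrict to the event $\{\|X_1\|>\dots>\|X_j\|>\max_{i>j}\|X_i\|\}$, and then integrate over $X_{j+1},\dots,X_n$ first.

We will use the lemma in the following form. Set
\begin{equation}\label{eq:NrU}
N:=n-k+1,\qquad r:=\min(R_{k-1},\sqrt n),\qquad U:=\big(F(R_k)/F(r)\big)^N .
\end{equation}
Let $\PP_r$ and $\E_r$ denote conditioning on the $k-1$ largest vectors and on the event $\{R_k\le\sqrt n\}$. Under $\PP_r$, the vectors $X_{(1)},\dots,X_{(N)}$ are an ordered iid sample from $\nu_r$. Their largest norm is $R_k$, and $U$ is uniform on $(0,1)$.

\section{The exact error of $d$-Normex}\label{sec:exact}

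\subsection{Definition}

\begin{defi}\label{def:G}
The \textbf{$d$-Normex distribution with $k$ extremes}, $G_{n,k}$, is the law of $M_k+Z$, where, given the sample, $Z$ is Gaussian with mean $(n-k)\mu(R_k)$ and covariance matrix $(n-k)\Sigma(R_k)$.
\end{defi}

Thus $G_{n,1}$ is the distribution $G_n$ in \eqref{eq:KP}.

\subsection{Rate of convergence}

For a random vector $\xi$ with finite third moments, let $\Lambda[\xi]$ be the signed measure with density
\[
\tfrac16\,\E\big[\ip{\xi}{x}^3-3|\xi|^2\ip{\xi}{x}\big]\,\phi(x).
\]
Its Fourier transform is $\frac16\E[(i\ip t\xi)^3]e^{-|t|^2/2}$. Hence $\Lambda[\xi]=0$ if and only if all third moments of $\xi$ vanish.

\begin{theo}\label{th:exact}
Assume $(A1)$ and $\oF\in\RV_{-\alpha}$ with $\alpha>2$. Let $n\oF(a_n)=1$ and $e_n:=m_3(a_n)/\sqrt n$.
\begin{itemize}
\item[(i)] We have $\|P_n-G_{n,k}\|_{\cC}=O(e_n)$.
\item[(ii)] If $\alpha<3$ and $X$ is multivariate regularly varying with spectral vector $\Theta$, then
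\[
\lim_{n\to\infty}\Big(\frac{\sqrt n}{a_n}\Big)^3\|P_n-G_{n,k}\|_{\cC}
=\frac{\alpha}{3-\alpha}\,\frac{\Gamma(k+1-3/\alpha)}{\Gamma(k)}\,\big\|\Lambda[\Sigma^{-1/2}\Theta]\big\|_{\cC}.
\]
\item[(iii)] Under $(A2)$, statements (i) and (ii) also hold with $\cB$ in place of $\cC$. If $(A2)$ holds and $\E\|X\|^3<\infty$, then $\sqrt n\,\|P_n-G_{n,k}\|_{\cB}\to\|\Lambda[\Sigma^{-1/2}(X-\mu)]\|_{\cB}$.
\end{itemize}
\end{theo}

The leading term is the conditional third cumulant of the trimmed sum, averaged over the extremes. The proof is in Appendix~\ref{A:exact}.

\begin{rk}~
\begin{itemize}
\item[(i)] For $\alpha\in(2,3]$, the sequence $e_n$ is regularly varying with index $-\frac12+\frac{3-\alpha}{\alpha}$. So part (i) recovers \eqref{eq:KP} with an explicit slowly varying factor.
\item[(ii)] The limit in part (ii) is positive, for instance, whenever $X$ has nonnegative components. Additional extremes then improve the constant only.
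\item[(iii)] Remark 3.1 of \citet{KP} leaves open the analytical comparison with the CLT when $\alpha>3$. The last limit in part (iii) is the norm of the first Edgeworth term, so it is also the limit of $\sqrt n\|P_n-\Phi_{n\mu,n\Sigma}\|_{\cB}$ (\citealp{BR}, Section 19). At the order $n^{-1/2}$, $d$-Normex therefore brings no gain in total variation.
\end{itemize}
\end{rk}

\subsection{Example of independent Pareto-Lomax components}\label{ssec:lomax}

Let the components of $X$ be independent, with survival function $(1+x)^{-\alpha}$ for $x\ge0$, and take the $L^\infty$ norm. Then $a_n\sim(dn)^{1/\alpha}$, the vector $\Theta$ is uniform on the basis vectors, and $\Sigma=\varsigma^2I$ with $\varsigma^2=\alpha/((\alpha-1)^2(\alpha-2))$. The density of $\Lambda[\Sigma^{-1/2}\Theta]$ is $(6d\varsigma^3)^{-1}\sum_i(x_i^3-3x_i)\phi(x)$. For $\alpha\in(2,3)$, the error is thus of exact order $n^{3/\alpha-3/2}$. When $d=k=1$,
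\[
\|P_n-G_{n,1}\|_{\cB}\sim\frac{\alpha\,\Gamma(2-3/\alpha)}{6(3-\alpha)\varsigma^3}\cdot\frac{1+4e^{-3/2}}{\sqrt{2\pi}}\;n^{\frac3\alpha-\frac32}.
\]

\section{Calibrated $d$-Normex}\label{sec:cal}

\subsection{Definition}

We perturb the Gaussian parameters only when the $k$-th extreme has a typical size, namely when $U\in[1/4,3/4)$, with $U$ as in \eqref{eq:NrU}.

Let $q:=3k+3$. Let $\cZ\subset\R^d$ be the grid of the $q^d$ points whose coordinates are zeros of the Hermite polynomial of degree $q$, in lexicographic order. Given a probability vector $p=(p_z)_{z\in\cZ}$, cut $[1/4,3/4)$ into consecutive intervals $J_z$ of lengths $p_z/2$. For a constant $K\ge1$, put
\begin{equation}\label{eq:s}
s:=Ks_0,\qquad s_0:=\Big(\ell_n\,\E_r\big[(\ell_n^{1/3}+R_k/\sqrt n)^{3k}\big]\Big)^{1/q}.
\end{equation}
Given the sample, let $Z^*$ be Gaussian. If $U\in J_z$, its mean and covariance matrix are
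\begin{equation}\label{eq:param}
(n-k)\mu(R_k)+s\,(N\Sigma(r))^{1/2}z\qquad\text{and}\qquad (n-k)\Sigma(R_k)-s^2N\Sigma(r).
\end{equation}
If $U\notin[1/4,3/4)$, they are those of Definition~\ref{def:G}. We choose $p$ by the moment equations
\begin{equation}\label{eq:moments}
\E_r\big[(X_{(N)}+Z^*)^\beta\big]=\E_r\big[(X_{(1)}+\dots+X_{(N)})^\beta\big],\qquad |\beta|<q .
\end{equation}

\begin{lem}\label{lem:cal}
Assume $(A1)$. There are constants $K$, $n_0$ and $y_1$, with $F(y_1)<1$, such that the following holds for $n\ge n_0$ and $y_1\le r\le\sqrt n$. The covariance matrices in \eqref{eq:param} are positive definite, and \eqref{eq:moments} has a solution $p=p(r)$. This solution is measurable in $r$ and is obtained by iterating the contraction \eqref{eq:fixed}.
\end{lem}

\begin{defi}\label{def:Gstar}
For $n\ge n_0$, the \textbf{calibrated $d$-Normex distribution} $G^*_{n,k}$ is the law of $M_k+Z^*$, with $K$ and $p$ given by Lemma~\ref{lem:cal}. On the event $\{r<y_1\}$, we keep the parameters of Definition~\ref{def:G}.
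\end{defi}

For $k=1$, we have $r=\sqrt n$, so $s$ and $p$ are deterministic, and $s$ is of order $\ell_n^{1/3}$. The definition then reads
\[
G^*_{n,1}(B)=\int_{\R^d}\Phi_{m_n(\|x\|),\,V_n(\|x\|)}(B-x)\,\PP(X_{(n)}\in dx),
\]
where $m_n(y)-(n-1)\mu(y)$ and $V_n(y)-(n-1)\Sigma(y)$ are constant on each of $6^d$ intervals and vanish elsewhere. Apart from these two step functions, this is the formula for $G_n$.

\subsection{Rate of convergence}

\begin{theo}\label{th:main}
Let $k\ge1$ be fixed and assume $(A1)$. Then, for $n\ge n_0$,
\[
\|P_n-G^*_{n,k}\|_{\cC}\le C\big(\ell_n^{\,k+1}+n^{-1/2}\big).
\]
If $(A2)$ also holds, then
\[
\|P_n-G^*_{n,k}\|_{\cB}\le C\,\ell_n^{\,k+1}.
\]
\end{theo}

Here is the idea; the proof is in Appendix~\ref{A:main}. We average the conditional error over the $k$-th extreme before taking any absolute value. After standardization, this average is a polynomial of degree less than $q$ times the Gaussian density, up to a remainder of order $s_0^q$. The perturbation \eqref{eq:param} has the same structure, and \eqref{eq:moments} makes the two polynomials equal. It remains to average $s_0^q$, which gives $\ell_n^{k+1}$.

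\begin{rk}~
\begin{itemize}
\item[(i)] Under the assumptions of \eqref{eq:KP}, the case $k=1$ gives the bound $L(n)n^{-(\alpha-2)}+Cn^{-1/2}$. For every $\alpha\in(2,3)$,
\[
\min\Big(\alpha-2,\frac12\Big)>\frac{3(\alpha-2)}{2\alpha}.
\]
For $\alpha\in(5/2,3]$, the maximum alone restores the rate $n^{-1/2}$, with no slowly varying factor. For $\alpha\in(2,5/2]$, any fixed $k$ with $k+1>1/(\alpha-2)$ does so.
\item[(ii)] Regular variation is not needed. If $(A1)$ and $(A2)$ hold and $\E\|X\|^a<\infty$ for some $a\in[2,3]$, the total variation error is $O(n^{-(k+1)(a-2)/2})$. With a finite third moment and $k=1$, it is $O(1/n)$.
\item[(iii)] Under $(A1)$ alone, the term $n^{-1/2}$ cannot be dropped. Take the Euclidean norm on $\R^2$, and let the components of $X$ be a random sign and an independent Pareto-Lomax variable. Then $P_n$ gives mass at least $cn^{-1/2}$ to some line, whose $G^*_{n,k}$-measure is exponentially small.
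\end{itemize}
\end{rk}

\subsection{Optimality for independent Pareto-Lomax components}

A sum of $k$ extremes and a Gaussian vector of size $\sqrt n$ misses the samples with $k+1$ large jumps in different directions. This gives a lower bound, proved in Appendix~\ref{A:lower}.

\begin{prop}\label{prop:lower}
Let $X$ be as in Section~\ref{ssec:lomax}, with $\alpha>2$ and $d\ge k+1$. Given the sample, let $Z_n$ be Gaussian with any mean $m_n$ and covariance matrix $V_n$. Suppose that, for some constant $b$,
\begin{equation}\label{eq:class}
|m_n-n\mu|\le b\sqrt{n\log n}\qquad\text{and}\qquad|V_n|\le bn
\end{equation}
outside an event of probability $O(n^{-(k+1)\alpha/2})$. Then there is $c>0$ such that, for large $n$,
\[
\|P_n-\cL(M_k+Z_n)\|_{\cC}\ge c\,n^{-(k+1)(\alpha-2)/2}(\log n)^{-(k+1)\alpha/2}.
\]
Both $G_{n,k}$ and $G^*_{n,k}$ are of this form.
\end{prop}

For this law, $(A1)$ and $(A2)$ hold. Moreover, $\ell_n$ is of order $n^{-(\alpha-2)/2}$ if $\alpha<3$, and of order $n^{-1/2}\log n$ if $\alpha=3$. So $G^*_{n,k}$ has the optimal exponent in the class \eqref{eq:class} when $\alpha\in(2,3]$ and $d>k$. Table~\ref{tab} compares the exponents.

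\begin{table}[h]
\centering
\begin{tabular}{llcccc}
\hline
Approximation & Exponent & $\alpha=2.1$ & $2.3$ & $2.5$ & $2.8$\\
\hline
CLT & $(\alpha-2)/2$ & 0.05 & 0.15 & 0.25 & 0.40\\
$d$-Normex, any fixed $k$ & $3(\alpha-2)/(2\alpha)$ & 0.07 & 0.20 & 0.30 & 0.43\\
Calibrated, $k=1$ & $\alpha-2$ & 0.10 & 0.30 & 0.50 & 0.80\\
Calibrated, $k=2$ & $3(\alpha-2)/2$ & 0.15 & 0.45 & 0.75 & 1.20\\
\hline
\end{tabular}
\caption{\small Exponents of $1/n$ in the error bounds, for independent Pareto-Lomax components.}\label{tab}
\end{table}

\section{Calibrated MRV-Normex}\label{sec:mrv}

We now replace the extremes by their limit in extreme value theory. As in \citet{Mueller}, we also replace the truncated moments by expressions in the tail parameters.

\subsection{Definition}

Fix $\alpha>2$, $c_0>0$ and a random vector $\Theta$ with $\|\Theta\|=1$. Constants may now depend on them too. We build a law $\tilde\nu$ as follows. On $\{\|x\|>y_*\}$, it is the image of $c_0\alpha t^{-\alpha-1}dt\otimes\cL(\Theta)$ under $(t,\theta)\mapsto t\theta$. The remaining mass is uniform on an ellipsoid, chosen so that $\tilde\nu$ has mean $\mu$ and covariance $\Sigma$. As $y_*\to\infty$, the mean and covariance required of the uniform part tend to $\mu$ and $\Sigma$. So we can fix $y_*\ge1$ such that the ellipsoid exists and lies in $\{\|x\|\le y_*\}$.

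The law $\tilde\nu$ satisfies $(A1)$ and $(A2)$. For $y\ge y_*$, its truncated moments are explicit:
\begin{align*}
(1-c_0y^{-\alpha})\,\tilde\mu(y)&=\mu-\tfrac{c_0\alpha}{\alpha-1}\,y^{1-\alpha}\,\E\Theta,\\
(1-c_0y^{-\alpha})\big(\tilde\Sigma(y)+\tilde\mu(y)\tilde\mu(y)^T\big)&=\Sigma+\mu\mu^T-\tfrac{c_0\alpha}{\alpha-2}\,y^{2-\alpha}\,\E[\Theta\Theta^T].
\end{align*}
Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process, and put $\tilde R_j:=(c_0n/\Gamma_j)^{1/\alpha}$. Let $\Theta_1,\Theta_2,\dots$ be iid copies of $\Theta$, independent of the $\Gamma_j$.

\begin{defi}
The \textbf{calibrated MRV-Normex distribution} $GM^*_{n,k}$ is the law of $\sum_{j\le k}\tilde R_j\Theta_j+\tilde Z$. Given all $\tilde R_j$ and $\Theta_j$, the vector $\tilde Z$ is Gaussian, with the parameters that Definition~\ref{def:Gstar} assigns to the law $\tilde\nu$ when $R_j=\tilde R_j$ for $1\le j\le k$. If $\tilde R_k\le y_*$, we set $\tilde Z=0$.
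\end{defi}

For $k=1$, this is a Fr\'echet variable times $\Theta$ plus a conditionally Gaussian vector, like the MRV-Normex distribution of \citet{KP}.

\subsection{Rate of convergence}

The quality of the tail model is measured by
\begin{gather*}
\omega(t):=\sup_E\big|\PP\big(\|X\|>t,\,X/\|X\|\in E\big)-c_0t^{-\alpha}\,\PP(\Theta\in E)\big|,\\
\Omega_n:=\int_1^\infty t\,\omega(t)\min(1,t/\sqrt n)\,dt,
\end{gather*}
where $E$ ranges over the Borel subsets of the unit sphere.

\begin{theo}\label{th:mrv}
Let $X$ have a finite positive definite covariance matrix, and let $\alpha>2$. For large $n$,
\[
\|P_n-GM^*_{n,k}\|_{\cC}\le C\big(n^{-(k+1)(\alpha-2)/2}+\Omega_n+n^{-1/2}\big).
\]
In particular, if $\omega(t)\le t^{-\alpha-\rho}L(t)$ for some $\rho>0$ and all large $t$, then
\begin{equation}\label{eq:mrvrate}
\|P_n-GM^*_{n,k}\|_{\cC}\le L(n)\,n^{-\frac12\min\{(k+1)(\alpha-2),\ \alpha-2+\rho,\ 1\}}.
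\end{equation}
\end{theo}

We apply Theorem~\ref{th:main} to $\tilde\nu$, then compare $\nu^{*n}$ with $\tilde\nu^{*n}$ by Lindeberg's replacement method; see Appendix~\ref{A:mrv}.

\begin{rk}~
\begin{itemize}
\item[(i)] Conditions $(M_{\|\cdot\|})$ and $(M_\Theta)$ in Theorem 4.1 of \citet{KP} involve two second order indices, say $\rho_1$ and $\rho_2$. The first condition gives $|\oF(t)-c_0t^{-\alpha}|\le t^{-\alpha-\rho_1}L(t)$. The second bounds by $t^{-\rho_2}L(t)$ the total variation distance between $\cL(\Theta)$ and the law of $X/\|X\|$ given $\|X\|>t$. So \eqref{eq:mrvrate} holds with $\rho=\min(\rho_1,\rho_2)$. Their exponent is $\min\{3(\alpha-2)/(2\alpha),\,\rho/\alpha\}$. For $\alpha\in(2,3)$, the exponent in \eqref{eq:mrvrate} is strictly larger, already for $k=1$. It also exceeds the CLT exponent $(\alpha-2)/2$, however small $\rho$ is.
\item[(ii)] Let $d=1$ and $\alpha\in(2,3)$. \citet{Mueller} assumes a finite third moment on the left, and a density on the right that is Pareto up to a relative error $O(t^{-\rho})$. His bound for the Kolmogorov distance is
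\[
C\big(n^{-1/2}(n/k)^{3/\alpha-1}+(k/n)^{\rho/\alpha}k^{1/2}+k/n\big).
\]
For any choice of $k=k(n)$, this is at least of order $n^{-\min(\alpha/6,\,\rho/\alpha)}$. Under these assumptions, the left tail contributes $O(n^{-1/2})$ to $\Omega_n$. Hence a fixed $k$ with $k+1\ge1/(\alpha-2)$ gives the strictly larger exponent $\frac12\min(1,\alpha-2+\rho)$.
\end{itemize}
\end{rk}

\section{Conclusion}\label{sec:concl}

With the conditional mean and covariance, the error of $d$-Normex is led by the skewness of the trimmed sum, and a fixed number of extremes does not remove it. After calibration, each extreme multiplies the error bound by the Berry-Esseen bound $\ell_n$. This holds down to $n^{-1/2}$ over convex sets under $(A1)$, and without that limit in total variation when $(A2)$ also holds.

The results are asymptotic. We have not evaluated the constants $K$, $C$ and $n_0$, which may be large, and we make no claim about small samples. The number $q^d$ of shells grows quickly with the dimension. Optimality is proved only for $d>k$ and $\alpha\in(2,3]$, up to a logarithmic factor. The best exponent in the other cases, and the calibration of sums with infinite variance, are left open.

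\appendix

\section{Regular variation and Hermite polynomials}\label{A:facts}

\paragraph{Regular variation -}
We write $f\in\RV_a$ if $f(tx)/f(t)\to x^a$ as $t\to\infty$, for every $x>0$. Potter's bound then gives $f(tx)/f(t)\le2x^{a+\epsilon}$ for any fixed $\epsilon>0$, all $x\ge1$ and large $t$. Let $\oF\in\RV_{-\alpha}$ with $\alpha>2$. By Karamata's theorem (see \citealp{BGT}, Sections 1.5 and 1.6), $m_3\in\RV_{(3-\alpha)_+}$ and
\[
\E[\|X\|^j;\|X\|>y]\sim\frac{\alpha}{\alpha-j}y^j\oF(y)\quad(j<\alpha),\qquad
m_3(y)\sim\frac{\alpha}{3-\alpha}y^3\oF(y)\quad(\alpha<3).
\]
Suppose also that $F$ is continuous. Then $a_n$ is regularly varying with index $1/\alpha$, and for fixed $j\ge1$ the pair $(n\oF(R_j),R_j/a_n)$ converges in law to $(\Gamma_j,\Gamma_j^{-1/\alpha})$.

The vector $X$ is multivariate regularly varying with spectral vector $\Theta$ if, given $\|X\|>y$, the pair $(\|X\|/y,X/\|X\|)$ converges in law to $\alpha t^{-\alpha-1}\mathbf 1_{\{t>1\}}dt\otimes\cL(\Theta)$ as $y\to\infty$.

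\paragraph{Hermite polynomials -}
The polynomials $H_\beta$ are defined by
\begin{equation}\label{eq:gen}
e^{i\ip tx+|t|^2/2}=\sum_\beta H_\beta(x)\frac{(it)^\beta}{\beta!}.
\end{equation}
Gauss-Hermite quadrature provides weights $w_z>0$, $z\in\cZ$, such that $\sum_zw_zf(z)=\int f\phi$ for every polynomial $f$ of degree at most $2q-1$ in each variable. In particular,
\begin{equation}\label{eq:orth}
\sum_{z\in\cZ}w_zH_\beta(z)H_\gamma(z)=\beta!\,\mathbf 1_{\{\beta=\gamma\}},\qquad|\beta|,|\gamma|<q.
\end{equation}

\section{Proofs}\label{A:proofs}

\subsection{Preliminary results}

In Appendices B.1 to B.3, we assume $(A1)$ and take $n$ large. Constants do not depend on $r$ or on the values of the extremes.

As $F(y)\uparrow1$, we have $\Sigma(y)\to\Sigma$. Since $F$ is continuous, we can fix $y_0<y_1$ with $\frac12\le F(y_0)<F(y_1)<1$ such that
\begin{equation}\label{eq:y0}
\tfrac12\Sigma\le\Sigma(y)\le2\Sigma,\qquad\big|\Sigma(r)^{-1/2}\Sigma(y)\Sigma(r)^{-1/2}-I\big|\le\tfrac18\qquad(y,r\ge y_0).
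\end{equation}
Under $(A2)$, we also take $F(y_0)$ so close to $1$ that a convolution power of the restriction of $\nu$ to $\{\|x\|\le y_0\}$ has an absolutely continuous component. That power dominates a measure with a nonzero bounded density $f$, and $f*f$ is continuous. Hence there are an integer $j_0$ and a probability measure $\zeta$ with a $C_c^\infty$ density such that
\begin{equation}\label{eq:minor}
\nu_r^{*j_0}\ge c\,\zeta\qquad(r\ge y_0).
\end{equation}

To treat both distances together, we write $\Delta\preceq\varepsilon$ to mean that
\[
\|\Delta\|_{\cC}\le C(\varepsilon+n^{-1/2})\qquad\text{and, if $(A2)$ holds,}\qquad\|\Delta\|_{\cB}\le C(\varepsilon+e^{-cn}).
\]
This relation is preserved by invertible affine maps and by averaging.

\paragraph{\sc A smoothing lemma -}
Consider the densities obtained by multiplying a Gaussian density, centered and with covariance between $\frac12I$ and $2I$, by a polynomial of degree at most $3$ with coefficients bounded by $C$. Call a signed measure \emph{regular} if, up to a measure of total mass at most $Ce^{-cn}$, it is a mixture of translates of such densities, with total weight at most $2$. The next lemma follows the classical smoothing method (see \citealp{BR}, Section 11).

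\begin{lem}\label{lem:smooth}
Fix $\eta>0$ and $0\le j\le q$. Let $y_1\le r\le\sqrt n$ and $m\in\{N-1,N\}$. Let $P$ be the law of $(N\Sigma(r))^{-1/2}\sum_{i\le m}(X_i'-\mu(r))$, with $X_i'$ iid of law $\nu_r$, and let $Q$ be regular. Suppose that the function $e^{|t|^2/2}(\hat P(t)-\hat Q(t))$ is smooth, and that
\begin{itemize}
\item its derivatives of order less than $j$ vanish at $0$;
\item its derivatives of orders $j,\dots,j+d$ are bounded by $\varepsilon e^{|t|^2/3}$ for $|t|\le\eta\sqrt n$.
\end{itemize}
Then $P-Q\preceq\varepsilon$.
\end{lem}

\begin{proof}
Let $\Delta=P-Q$. By the formulas of Taylor and Leibniz, $|\partial^\beta\hat\Delta(t)|\le C\varepsilon e^{-|t|^2/8}$ for $|\beta|\le d$ and $|t|\le\eta\sqrt n$. The Cauchy-Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:sob}
\|f\|_{L^1}\le C\sum_{|\beta|\le d}\|\partial^\beta\hat f\|_{L^2}.
\end{equation}
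Let $\chi$ be real, even, smooth and supported in the unit ball. Let $\kappa$ be the measure with Fourier transform $\chi(t/(\eta\sqrt n))$. Its total variation does not depend on $n$, and \eqref{eq:sob} yields
\begin{equation}\label{eq:low}
\|\Delta*\kappa\|_{\cB}\le C\varepsilon .
\end{equation}

\emph{Convex sets.} Choose $\chi$ such that $\kappa$ is a probability measure. Take $\tau=C/\sqrt n$ with $\kappa(|x|<\tau)=3/4$. For $B\in\cC$, the sets $B^\tau=\{x:\operatorname{dist}(x,B)<\tau\}$ and $B^{-\tau}=\{x:\operatorname{dist}(x,B^c)\ge\tau\}$ are convex. Uniformly in $B\in\cC$ and $\tau>0$, we have $\Phi_{0,I}(B^{\tau}\setminus B^{-\tau})\le C\tau$ (\citealp{BR}, Corollary 3.2). The densities in the definition of a regular measure are bounded by a multiple of the density of $\Phi_{0,3I}$. Therefore $|Q|(B^{2\tau}\setminus B^{-2\tau})\le Cn^{-1/2}$.

For $|x|<\tau$, we have $B\subset B^\tau-x\subset B^{2\tau}$ and $B^{-2\tau}\subset B^{-\tau}-x\subset B$. Since $P\ge0$,
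\[
\Delta(B^{-\tau}-x)-Cn^{-1/2}\le\Delta(B)\le\Delta(B^\tau-x)+Cn^{-1/2}.
\]
Integrate against $\kappa$ over $|x|<\tau$ and use \eqref{eq:low}. This gives
\[
\tfrac34|\Delta(B)|\le C\varepsilon+Cn^{-1/2}+\tfrac14\|\Delta\|_{\cC}.
\]
Taking the supremum over $B$ proves the first bound.

\emph{Borel sets, under $(A2)$.} Choose $\chi=1$ on $\{|t|\le1/2\}$. By \eqref{eq:low}, it suffices to show that $Q-Q*\kappa$ and $P-P*\kappa$ have total variation at most $Ce^{-cn}$. For $Q$, this follows from \eqref{eq:sob} applied to each component before translation, because $1-\hat\kappa$ vanishes for $|t|\le\eta\sqrt n/2$.

For $P$, group the summands in blocks of length $j_0$. By \eqref{eq:minor} and the exponential bound for binomial tails, $\nu_r^{*m}$ is the convolution of $\zeta^{*l}$ with a subprobability measure, up to a mass $Ce^{-cn}$. Here $l=\lfloor c'n\rfloor$ with $c'>0$ small. After rescaling, $\zeta^{*l}$ has Fourier transform $\hat\zeta((N\Sigma(r))^{-1/2}t)^l$. The function $\hat\zeta$ is a Schwartz function, and $|\hat\zeta((N\Sigma(r))^{-1/2}t)|\le1-c$ for $|t|\ge\eta\sqrt n/2$. On this region, the derivatives of the $l$-th power up to order $d$ thus have $L^2$ norm at most $Cn^C(1-c)^{l-d-1}$. We conclude again by \eqref{eq:sob}.
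\end{proof}

\paragraph{\sc The averaged error -}
Fix $y_1\le r\le\sqrt n$ and work under $\PP_r$. Write $y=R_k$ and $A_r=(N\Sigma(r))^{-1/2}$, and set
\[
W:=A_r\big(X_{(1)}+\dots+X_{(N)}-N\mu(r)\big),\qquad W_0:=A_r\big(X_{(N)}+Z-N\mu(r)\big).
\]
Given $X_{(N)}$, the vector $W_0$ has law $\Phi_{v,I+V}$, where
\[
v:=A_r\big(X_{(N)}+(N-1)\mu(y)-N\mu(r)\big),\qquad I+V:=(N-1)A_r\Sigma(y)A_r.
\]
By Lemma~\ref{lem:order}, the conditional law of $W$ is that of $v+N^{-1/2}\sum_{i<N}Y_i$. Here the $Y_i$ are iid copies of $Y:=\Sigma(r)^{-1/2}(X'-\mu(y))$, with $X'$ of law $\nu_y$. Define
\begin{gather*}
D(t):=e^{|t|^2/2}\,\E_r\big[e^{i\ip tW}-e^{i\ip t{W_0}}\big],\\
\lambda:=\frac{m_3(y)}{\sqrt n},\qquad\sigma:=\ell_n^{1/3}+\frac{y}{\sqrt n},\qquad u:=N\Big(1-\frac{F(y)}{F(r)}\Big).
\end{gather*}
Since $y\le\sqrt n$ and $U=(1-u/N)^N$, we have
\begin{equation}\label{eq:basic}
\lambda\le\ell_n\le\sigma^3,\qquad\sigma\le2,\qquad1-U\le u\le-\log U .
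\end{equation}

\begin{lem}\label{lem:D}
The derivatives of $D$ of order at most $2$ vanish at $0$. There is a constant $\eta>0$ such that, for $3\le|\beta|\le q+d$ and $|t|\le\eta\sqrt n$,
\[
|\partial^\beta D(t)|\le C\,e^{|t|^2/3}\,\E_r\big[\lambda\,\sigma^{|\beta|-3}\big].
\]
\end{lem}

\begin{proof}
The first claim holds because $W$ and $W_0$ have the same conditional mean and covariance. In Steps 1 to 3, we fix $X_{(N)}$ with $y\ge y_0$.

\emph{Step 1: the Gaussian parameters.} Let $\pi:=u/N=\nu_r(\|x\|>y)$, so that $\pi\le1/2$. Since $r\le\sqrt n$, we have
\begin{equation}\label{eq:third}
\int\|x\|^3\,d\nu_r\le2\sqrt n\,\ell_n .
\end{equation}
Let $f$ be a monomial of degree $j\in\{1,2\}$, and put $\bar f=\int f\,d\nu_r$. H\"older's inequality gives
\[
\Big|\int f\,d\nu_y-\bar f\Big|=\frac1{1-\pi}\Big|\int_{\|x\|>y}(f-\bar f)\,d\nu_r\Big|
\le C\pi^{1-j/3}(\sqrt n\,\ell_n)^{j/3}\le C(1+u)\,n^{j/2-1}\ell_n^{j/3}.
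\]
Moreover $|X_{(N)}-\mu(y)|\le Cy$ and $n^{-1/2}\le C\ell_n$. With \eqref{eq:y0}, we obtain
\begin{equation}\label{eq:vV}
|v|\le C(1+u)\sigma,\qquad|V|\le C(1+u)\sigma^2,\qquad|V|\le\tfrac14 .
\end{equation}

\emph{Step 2: the non-Gaussian factor.} Let $\varphi$ be the characteristic function of $Y$, and put
\[
g(t):=i\ip tv-\tfrac12\ip t{Vt},\qquad h(t):=(N-1)\log\varphi(t/\sqrt N)+\tfrac12\ip t{(I+V)t}.
\]
We have $\nu_y\le2\nu$ and $|Y|\le C(1+\|X'\|)$. So the variables $|Y|^2$ are uniformly integrable over $y$ and $r$, and $\log\varphi(w)=-\frac12\E\ip wY^2+o(|w|^2)$ uniformly as $w\to0$. For $\eta$ small and $|t|\le\eta\sqrt n$, it follows that
\[
|\varphi(t/\sqrt N)-1|\le\tfrac12,\qquad|h(t)|\le|t|^2/8 .
\]
Also $\operatorname{Re}g(t)\le|t|^2/8$, by \eqref{eq:vV}.

Let $j=|\beta|\ge3$. The function $\partial^\beta\log\varphi$ is a linear combination of products of derivatives of $\varphi$, of total order $j$, divided by powers of $\varphi$. By H\"older's inequality it is bounded by $C\E|Y|^j$, which is at most $Cy^{j-3}m_3(y)$. Thus $|\partial^\beta h|\le C\lambda(y/\sqrt n)^{j-3}$. The derivatives of $h$ of order at most $2$ vanish at $0$. Using Taylor's formula for those, and $\lambda\le\sigma^3$, we get for all $j=|\beta|\le q+d$
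\begin{equation}\label{eq:h}
|\partial^\beta h(t)|\le C\lambda\,\sigma^{(j-3)_+}(1+|t|)^3\le C\sigma^j(1+|t|)^3 .
\end{equation}

\emph{Step 3: the conditional error.} Given $X_{(N)}$, the contribution to $D$ is
\[
e^{g+h}-e^g=\int_0^1h\,e^{g+\theta h}\,d\theta .
\]
By \eqref{eq:vV} and \eqref{eq:h}, a derivative of $g+\theta h$ of order $l\ge1$ is bounded by $C(1+u)\sigma^l(1+|t|)^3$. By the chain rule, a derivative of $e^{g+\theta h}$ of order $l$ is then bounded by $C(1+u)^l\sigma^l(1+|t|)^{3l}e^{|t|^2/4}$. We apply Leibniz's formula with the first bound in \eqref{eq:h}. Since $(j-l-3)_++l\ge(j-3)_+$ and $\sigma\le2$, we find
\begin{equation}\label{eq:cond}
\big|\partial^\beta(e^{g+h}-e^g)(t)\big|\le C(1+u)^{j}\,\lambda\,\sigma^{(j-3)_+}\,e^{|t|^2/3},\qquad j=|\beta|\le q+d .
\end{equation}

\emph{Step 4: averaging.} Let $j\ge3$. The variable $u$ is nonincreasing in $y$, while $\lambda\sigma^{j-3}$ is nondecreasing. Chebyshev's association inequality and \eqref{eq:basic} give
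\[
\E_r\big[(1+u)^j\lambda\sigma^{j-3}\big]\le\E_r\big[(1-\log U)^j\big]\;\E_r\big[\lambda\sigma^{j-3}\big]\le C\,\E_r\big[\lambda\sigma^{j-3}\big].
\]
It remains to treat $\{y<y_0\}$, whose probability is at most $(F(y_0)/F(y_1))^N\le e^{-cn}$. On this event, the conditional moments of $W$ and $W_0$ up to order $q+d$ are at most $Cn^C$. So it contributes at most $Cn^Ce^{-cn+\eta^2n/2}$ to $\partial^\beta D(t)$. For $\eta$ small, this is exponentially small. It is absorbed in the bound, since $\E_r[\lambda\sigma^{j-3}]\ge cn^{-j/6}$.
\end{proof}

\paragraph{\sc Atypical extremes -}
Let $\cE:=\{R_k\le\sqrt n,\ R_{k-1}\ge y_1\}$. Outside $\cE$, the vectors $Z$ and $Z^*$ have the same conditional law, because $U\ge1$ when $R_k>\sqrt n$.

\begin{lem}\label{lem:big}
We have $\PP(S_n\in\cdot\,;\cE^c)-\PP(M_k+Z\in\cdot\,;\cE^c)\preceq\ell_n^{k+1}$.
\end{lem}

\begin{proof}
We have $\PP(R_{k-1}<y_1)\le Ce^{-cn}$ and $\PP(R_k>\sqrt n)\le(n\oF(\sqrt n))^k\le\ell_n^k$. Put $m=n-k$. By Lemma~\ref{lem:order}, it suffices to prove that
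\[
\nu_y^{*m}-\Phi_{m\mu(y),m\Sigma(y)}\preceq\ell_n\qquad\text{uniformly in }y>\sqrt n .
\]
Replace $y$ by $\sqrt n$. In $\|\cdot\|_{\cB}$, this changes the first measure by at most $2n\oF(\sqrt n)\le2\ell_n$. By \eqref{eq:y0}, it changes the second by at most
\[
C\big(\sqrt n\,|\mu(y)-\mu(\sqrt n)|+|\Sigma(y)-\Sigma(\sqrt n)|\big)\le C\,\E\big[\|X\|^2;\|X\|>\sqrt n\big]\le C\ell_n .
\]
Now take $y=r=\sqrt n$ in Steps 1 to 3 above, so that $u=0$. The bound \eqref{eq:cond} uses $v$ only through \eqref{eq:vV}, so it remains true with $v=0$. Lemma~\ref{lem:smooth}, with $j=0$ and $m=N-1$, gives the claim.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:cal} and Theorem~\ref{th:main}}\label{A:main}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
In this proof, the constants $C$ do not depend on $K$.

\emph{The scale $s_0$.} Let $\bar\sigma:=(\E_r\sigma^{q-3})^{1/(q-3)}$. Then $\bar\sigma^3\ge\ell_n$, and \eqref{eq:s} reads $s_0^q=\ell_n\bar\sigma^{q-3}$. Hence
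\begin{equation}\label{eq:s0}
\ell_n^{1/3}\le s_0\le2\ell_n^{1/q}.
\end{equation}
For $3\le j\le q$, Jensen's inequality and $\ell_n/\bar\sigma^3\le1$ give
\begin{equation}\label{eq:s0j}
\E_r[\lambda\sigma^{j-3}]\le\bar\sigma^j\,\frac{\ell_n}{\bar\sigma^3}\le\bar\sigma^j\Big(\frac{\ell_n}{\bar\sigma^3}\Big)^{j/q}=s_0^j .
\end{equation}

\emph{The shells.} Let $U\in[1/4,3/4)$. Then $1/4\le u\le\log4$ by \eqref{eq:basic}, so $y\ge y_0$ for large $n$. By \eqref{eq:third}, $y^3u/N\le2\sqrt n\,\ell_n$, so $\sigma\le C\ell_n^{1/3}$. Now \eqref{eq:vV} and \eqref{eq:s0} yield
\begin{equation}\label{eq:shell}
|v|\le Cs_0,\qquad|V|\le Cs_0^2 .
\end{equation}
Let $W_*:=A_r(X_{(N)}+Z^*-N\mu(r))$. On $\{U\in J_z\}$, its conditional mean is $v+sz$ and its conditional covariance is $I+V-s^2I$. Once $K$ is fixed, \eqref{eq:s0} shows that $s\le1/2$ for large $n$, uniformly in $r$. This covariance then lies between $\frac12I$ and $2I$.

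\emph{The equations.} Put $g_z(t):=is\ip tz+s^2|t|^2/2$. Then
\begin{equation}\label{eq:Dp}
D_p(t):=e^{|t|^2/2}\,\E_r\big[e^{i\ip t{W_*}}-e^{i\ip t{W_0}}\big]=\sum_{z\in\cZ}\E_r\big[e^{g(t)}(e^{g_z(t)}-1);\,U\in J_z\big].
\end{equation}
Equations \eqref{eq:moments} say that $W$ and $W_*$ have the same moments of order less than $q$. Equivalently, $\partial^\beta D_p(0)=\partial^\beta D(0)$ for $1\le|\beta|<q$.

Write $e^{g(t)}=\sum_\gamma\theta_\gamma(it)^\gamma/\gamma!$. The coefficients $\theta_\gamma$ are real, and $\theta_0=1$. On the shells, \eqref{eq:shell} gives $|\theta_\gamma|\le Cs_0^{|\gamma|}$ for $|\gamma|<q$. Expanding $e^{g_z}$ by \eqref{eq:gen}, we get
\[
2(is)^{-|\beta|}\,\partial^\beta D_p(0)=\sum_zp_zH_\beta(z)+\Psi_\beta(p),
\]
where
\[
\Psi_\beta(p):=2\sum_z\ \sum_{\gamma\le\beta,\ \gamma\ne0,\beta}\binom\beta\gamma H_{\beta-\gamma}(z)\,s^{-|\gamma|}\,\E_r[\theta_\gamma;\,U\in J_z].
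\]
For $\gamma\ne0$, we have $s^{-|\gamma|}|\theta_\gamma|\le C/K$ on the shells. The endpoints of the $J_z$ are Lipschitz functions of $p$, and $U$ is uniform. So $\Psi=(\Psi_\beta)$ is bounded by $C/K$, and is Lipschitz with constant $C/K$.

The target values $b_\beta:=2(is)^{-|\beta|}\partial^\beta D(0)$ are real, by \eqref{eq:gen}. By Lemma~\ref{lem:D} and \eqref{eq:s0j}, they vanish for $|\beta|\le2$ and satisfy $|b_\beta|\le C/K$ for $3\le|\beta|<q$.

\emph{The solution.} For a real vector $x=(x_\beta)_{1\le|\beta|<q}$, let
\[
p_z(x):=w_z\Big(1+\sum_{1\le|\beta|<q}x_\beta\frac{H_\beta(z)}{\beta!}\Big).
\]
By \eqref{eq:orth}, $\sum_zp_z(x)=1$ and $\sum_zp_z(x)H_\beta(z)=x_\beta$. There is $\epsilon_0>0$, depending only on $d$ and $q$, such that all $p_z(x)$ are positive on the cube $\max_\beta|x_\beta|\le\epsilon_0$. On this cube, $p(x)$ solves \eqref{eq:moments} if and only if $x$ is a fixed point of
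\begin{equation}\label{eq:fixed}
x\longmapsto b-\Psi(p(x)).
\end{equation}
For $K$ large enough, independently of $n$ and $r$, this map sends the cube into itself and has Lipschitz constant at most $1/2$. Its iterates from $x=0$ converge to the unique fixed point. Each iterate is measurable in $r$, hence so is the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $K$ and $p$ as above. On the shells, the derivatives of order $l\ge1$ of $g$ and $g_z$ are bounded by $Cs^l(1+|t|)$. The real parts of $g$ and $g_z$ are each at most $|t|^2/8$. By \eqref{eq:Dp}, $|\partial^\beta D_p(t)|\le Cs^{|\beta|}e^{|t|^2/3}$ for $|\beta|\le q+d$. Together with Lemma~\ref{lem:D}, \eqref{eq:s0j} and $\sigma\le2$, this gives
\[
|\partial^\beta(D-D_p)(t)|\le Cs_0^q\,e^{|t|^2/3},\qquad q\le|\beta|\le q+d,\quad|t|\le\eta\sqrt n .
\]
The derivatives of $D-D_p$ of order less than $q$ vanish at $0$, by \eqref{eq:moments}. The law of $W_*$ is regular, since $\PP_r(y<y_0)\le e^{-cn}$. Lemma~\ref{lem:smooth} with $j=q$ therefore shows that, under $\PP_r$,
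\[
\cL(W)-\cL(W_*)\preceq s_0^q=\ell_n\,\E_r[\sigma^{3k}].
\]
Given the $k-1$ largest vectors, $S_n$ and $M_k+Z^*$ are the images of $W$ and $W_*$ under the same invertible affine map. We average over $\cE$ and add Lemma~\ref{lem:big}:
\[
P_n-G^*_{n,k}\preceq\ell_n\,\E[\sigma^{3k};\cE]+\ell_n^{k+1}.
\]
Let $\xi_i:=\min(1,\|X_i\|/\sqrt n)^3$, so that $n\E\xi_1\le\ell_n$. At least $k$ of the $\xi_i$ are greater than or equal to $\min(1,R_k/\sqrt n)^3$. Hence
\[
\E\big[\min(1,R_k/\sqrt n)^{3k}\big]\le\sum_{i_1<\dots<i_k}\E[\xi_{i_1}\cdots\xi_{i_k}]\le\ell_n^k .
\]
It follows that $\E[\sigma^{3k};\cE]\le C\ell_n^k$, so $P_n-G^*_{n,k}\preceq\ell_n^{k+1}$. Finally $e^{-cn}\le C\ell_n^{k+1}$, because $\ell_n\ge cn^{-1/2}$. This gives both bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact}}\label{A:exact}

\emph{The expansion.} Let $\Lambda[Y]$ be computed conditionally on $y$ and $r$, and set
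\[
\Lambda_r:=(N-1)N^{-3/2}\,\E_r\Lambda[Y].
\]
This measure has the same moments of order at most $3$ as $\cL(W)-\cL(W_0)$. Indeed, the moments of order at most $2$ vanish, and those of order $3$ equal $(N-1)N^{-3/2}\E_r[Y^\beta]$. Moreover, $e^{|t|^2/2}\hat\Lambda_r(t)$ is a cubic polynomial. The conditional third absolute moment of $Y$ is at most $C(1+m_3(y))$ for all $y$, so $\cL(W_0)+\Lambda_r$ is regular. Lemmas~\ref{lem:D} and~\ref{lem:smooth}, with $j=4$, give
\[
\cL(W)-\cL(W_0)-\Lambda_r\preceq\E_r[\lambda\sigma].
\]
Let $\Delta_n$ be the image of $P_n-G_{n,k}$ under $x\mapsto(n\Sigma)^{-1/2}(x-n\mu)$. Define the random affine map
\[
T_n(w):=(n\Sigma)^{-1/2}\big(A_r^{-1}w+M_{k-1}+N\mu(r)-n\mu\big).
\]
Averaging over $\cE$ and using Lemma~\ref{lem:big}, we get
\begin{equation}\label{eq:expansion}
\Delta_n-\frac{N-1}{N^{3/2}}\,\E\big[\Lambda[Y]\circ T_n^{-1};\cE\big]\preceq\E[\lambda\sigma;\cE]+\ell_n^2 .
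\end{equation}

\emph{The remainder.} Let $\vartheta:=(3-\alpha)_+$ and $\psi_n:=m_3(R_k)/m_3(a_n)$. By Appendix~\ref{A:facts}, $\psi_n$ converges in law to $\Gamma_k^{-\vartheta/\alpha}$. Monotonicity and Potter's bound give
\[
\psi_n\le1+2(R_1/a_n)^{\vartheta+\epsilon},\qquad\PP(R_1>xa_n)\le2x^{-\alpha+\epsilon}\quad(x\ge1).
\]
As $2\vartheta<\alpha$, the sequence $\psi_n$ is bounded in $L^2$.

We have $\lambda=e_n\psi_n$. The variable $\sigma\mathbf 1_\cE$ is bounded, and it tends to $0$ in probability because $a_n=o(\sqrt n)$. So $\E[\lambda\sigma;\cE]=o(e_n)$. Also $\ell_n^2=o(e_n)$, since the indices of regular variation satisfy $-\min(\alpha-2,1)<-\frac12+\frac\vartheta\alpha$. Thus the right side of \eqref{eq:expansion} is $o(e_n)$.

On $\cE$, the total variation of $\Lambda[Y]/m_3(a_n)$ is at most $C(1+\psi_n)$. Since $n^{-1/2}\le Ce_n$, this proves (i), and its version for $\cB$ under $(A2)$.

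\emph{The limit.} The coefficients of $T_n$ tend in probability to those of the identity. Indeed, $r\to\infty$ and $M_{k-1}/\sqrt n\to0$ in probability, and on $\cE$
\[
\sqrt n\,|\mu(r)-\mu|\le C\,\frac r{\sqrt n}\,n\oF(r).
\]
If $k=1$, the right side is $Cn\oF(\sqrt n)\to0$. If $k\ge2$, then $r/\sqrt n\to0$ in probability and $n\oF(r)$ is tight.

Next, $\Lambda[Y]/m_3(y)$ converges in total variation to a limit $\Lambda_\infty$ as $y,r\to\infty$. If $\E\|X\|^3<\infty$, dominated convergence gives $\Lambda_\infty=\Lambda[\Sigma^{-1/2}(X-\mu)]/\E\|X\|^3$. In case (ii), for $|\beta|=3$ and $0<\epsilon<1$,
\[
\frac{\E[X^\beta;\,\epsilon y<\|X\|\le y]}{y^3\oF(y)}\longrightarrow\E[\Theta^\beta]\int_\epsilon^1\alpha t^{2-\alpha}\,dt .
\]
The region $\|X\|\le\epsilon y$ contributes at most $Cm_3(\epsilon y)\sim C\epsilon^{3-\alpha}m_3(y)$. Centering changes the third moments by $O(1)$, which is $o(m_3(y))$. Letting $\epsilon\to0$, we get $\Lambda_\infty=\Lambda[\Sigma^{-1/2}\Theta]$.

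Since $\PP(\cE)\to1$, in both cases
\[
\big\|\mathbf 1_\cE\,\Lambda[Y]\circ T_n^{-1}/m_3(a_n)-\psi_n\Lambda_\infty\big\|_{\cB}\longrightarrow0
\]
in probability. The convergence also holds in $L^1$, because the left side is at most $C(1+\psi_n)$. By \eqref{eq:expansion},
\[
\Delta_n/e_n\longrightarrow\E\big[\Gamma_k^{-\vartheta/\alpha}\big]\,\Lambda_\infty .
\]
This holds in $\|\cdot\|_{\cB}$ under $(A2)$. It holds in $\|\cdot\|_{\cC}$ when $\alpha<3$, since then $n^{-1/2}=o(e_n)$. For $\alpha<3$, we have $e_n\sim\frac\alpha{3-\alpha}(a_n/\sqrt n)^3$ and $\E[\Gamma_k^{1-3/\alpha}]=\Gamma(k+1-3/\alpha)/\Gamma(k)$. If $\E\|X\|^3<\infty$, then $\vartheta=0$ and $\sqrt n\,e_n\to\E\|X\|^3$. This proves (ii) and (iii). \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:lower}}\label{A:lower}

Let $t=b'\sqrt{n\log n}$. By \eqref{eq:class} and the Gaussian tail bound, we can choose $b'$ so that
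\[
\PP(|Z_n-n\mu|>t)=O(n^{-(k+1)\alpha/2}).
\]
Consider the convex set $B:=\{x:\ x_i>n\mu_i+2t\text{ for }i=1,\dots,k+1\}$. Components of the sample vectors are indicated by superscripts.

Let $\pi:=\PP(X^{(1)}-\mu_1>3t)$. It is of order $t^{-\alpha}$, so $n\pi\to0$. For $j\le n$, consider the event
\[
\Big\{X_j^{(1)}-\mu_1>3t,\ \ \sum_{l\ne j}(X_l^{(1)}-\mu_1)>-t\Big\}.
\]
By Chebyshev's inequality, each of these events has probability at least $\pi/2$. Two of them intersect with probability at most $\pi^2$. Bonferroni's inequality gives $\PP(S_n^{(1)}>n\mu_1+2t)\ge n\pi/4$. The components being independent,
\[
P_n(B)\ge c\,n^{k+1}t^{-(k+1)\alpha}.
\]

Suppose now that $M_k+Z_n\in B$ and $|Z_n-n\mu|\le t$. For each $i\le k+1$, one of the $k$ extremes then has its $i$-th component above $t/k$. So there are indices $j_1,\dots,j_{k+1}$, taking at most $k$ distinct values, such that $X_{j_i}^{(i)}>t/k$ for all $i\le k+1$. There are at most $Cn^k$ such families. Each has probability at most $(t/k)^{-(k+1)\alpha}$, since all entries of the sample are independent. Hence
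\[
\PP(M_k+Z_n\in B)\le Cn^kt^{-(k+1)\alpha}+O(n^{-(k+1)\alpha/2})=o\big(n^{k+1}t^{-(k+1)\alpha}\big).
\]
The lower bound follows.

It remains to check \eqref{eq:class} for $G_{n,k}$ and $G^*_{n,k}$. The matrices $\Sigma(y)$ are bounded. For $y\ge n^{1/(2\alpha-2)}$,
\[
|(n-k)\mu(y)-n\mu|\le C(1+ny^{1-\alpha})\le C\sqrt n .
\]
Since $\alpha<2\alpha-2$, the probability of $\{R_k<n^{1/(2\alpha-2)}\}$ decreases faster than any power of $n$. Finally, the calibration shifts the mean by at most $C\sqrt n$ and decreases the covariance. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:mrv}}\label{A:mrv}

\emph{Step 1: the law $\tilde\nu$.} Let $\tilde G^*_{n,k}$ be the calibrated $d$-Normex distribution of $\tilde\nu$. For $\tilde\nu$, the quantity \eqref{eq:ell} is $O(n^{-(\alpha-2)/2})$ if $\alpha<3$, and $O(n^{-1/2}\log n)$ otherwise. By Theorem~\ref{th:main},
\[
\|\tilde\nu^{*n}-\tilde G^*_{n,k}\|_{\cB}\le C\big(n^{-(k+1)(\alpha-2)/2}+n^{-1/2}\big).
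\]
In a sample from $\tilde\nu$, the $k$ largest norms exceed $y_*$, except with exponentially small probability. They can then be written $(c_0/U_{j:n})^{1/\alpha}$, where the $U_{j:n}$ are the smallest order statistics of a uniform sample. The directions are iid copies of $\Theta$, independent of the norms.

The vector $(nU_{j:n})_{j\le k}$ has density $\frac{n!}{(n-k)!\,n^k}(1-x_k/n)^{n-k}$ on $\{0<x_1<\dots<x_k<n\}$. Its $L^1$ distance to the density $e^{-x_k}$ of $(\Gamma_j)_{j\le k}$ is $O(1/n)$ (see \citealp{Reiss}, Chapter 5). Hence $\|\tilde G^*_{n,k}-GM^*_{n,k}\|_{\cB}\le C/n$. It remains to prove that
\begin{equation}\label{eq:compare}
\|\nu^{*n}-\tilde\nu^{*n}\|_{\cC}\le C(\Omega_n+n^{-1/2}).
\end{equation}

\emph{Step 2: inserting a Gaussian component.} Choose $y_0$ such that $F(y_0)\ge1/2$ and $\Sigma(y_0)$ is positive definite. Then
\[
\nu_1:=\nu-\tfrac12\nu_{y_0}+\tfrac12\Phi_{\mu(y_0),\Sigma(y_0)}
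\]
is a probability measure with mean $\mu$ and covariance $\Sigma$. Condition on the binomial number of summands drawn from the replaced component. It exceeds $n/4$, except with exponentially small probability. Applying \eqref{eq:BE} to the bounded law $\nu_{y_0}$, we get $\|\nu^{*n}-\nu_1^{*n}\|_{\cC}\le Cn^{-1/2}$. Define $\nu_2$ from $\tilde\nu$ in the same way; then $\|\tilde\nu^{*n}-\nu_2^{*n}\|_{\cC}\le Cn^{-1/2}$. In this proof, $\nu_1$ and $\nu_2$ denote these two measures, and not truncations.

\emph{Step 3: replacement.} With $\delta:=\nu_1-\nu_2$,
\[
\nu_1^{*n}-\nu_2^{*n}=\sum_{j=0}^{n-1}\delta*\nu_1^{*j}*\nu_2^{*(n-1-j)}.
\]
Up to a mass $Ce^{-cn}$, each $\nu_1^{*j}*\nu_2^{*(n-1-j)}$ is the convolution of $\Phi_{0,cnI}$ with a subprobability measure. So each term of the sum, evaluated on a Borel set, equals $\int f\,d\delta+O(e^{-cn})$, for a function $f$ with $|\partial^\beta f|\le Cn^{-|\beta|/2}$ when $|\beta|\le3$.

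Let $f_0$ be $f$ minus its Taylor polynomial of degree $2$ at the origin. The measure $\delta$ annihilates polynomials of degree at most $2$, so $\int f\,d\delta=\int f_0\,d\delta$. For $\|\theta\|=1$ and $t>0$,
\[
\Big|\frac d{dt}f_0(t\theta)\Big|\le C\,\frac tn\,\min\Big(1,\frac t{\sqrt n}\Big).
\]
Let $\delta_t(E):=\delta(\|x\|>t,\ x/\|x\|\in E)$. The total variation of $\delta_t$ is at most $2$ for all $t$, and at most $2\omega(t)+Ce^{-ct^2}$ for $t\ge y_*$. Fubini's theorem applies because second moments are finite. It gives
\[
\Big|\int f_0\,d\delta\Big|=\Big|\int_0^\infty\!\!\int\frac d{dt}f_0(t\theta)\,\delta_t(d\theta)\,dt\Big|\le\frac Cn\big(\Omega_n+n^{-1/2}\big).
\]
Summing over $j$ and using Step 2 proves \eqref{eq:compare}, hence the first bound of the theorem.

If $\omega(t)\le t^{-\alpha-\rho}L(t)$ for large $t$, split the integral defining $\Omega_n$ at $\sqrt n$. Karamata's theorem gives $\Omega_n\le L(n)\,n^{-\min(1,\,\alpha-2+\rho)/2}$, and \eqref{eq:mrvrate} follows. \hfill$\Box$

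\end{document}
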